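# A Sharp Threshold in Distribution Shift for Learning Invariant Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods built for out-of-distribution generalization often fail to improve on Empirical Risk Minimization (ERM). Zheng and Teng proposed that the explanation lies in the degree of shift among the training domains. We determine the critical degree exactly in the linear invariant prediction model. Two quantities compete: the relative variation $\alpha$ of the spurious correlations across domains, and the relative variation $\rho$ of the feature covariances. If $\alpha>\rho$, a thresholded gradient method converges geometrically to the invariant predictor. It needs only two domains and, for sparse predictors, a sample size logarithmic in the dimension. At any prescribed levels $\alpha<\rho$, improving on the error of ERM by any constant factor is NP-hard under randomized reductions. This holds even for two known Gaussian domains that determine the invariant predictor with a constant margin. We also find the exact worst-case error of ERM as a function of the shift.

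## Introduction

An invariant predictor uses only those features whose relation to the response is the same in every domain (Peters et al. 2016). Many algorithms have been designed to find one, including Invariant Risk Minimization (Arjovsky et al. 2019). Yet ERM on the pooled data remains difficult to beat (Gulrajani and Lopez-Paz 2021). For which training data can an efficient algorithm beat it?

Existing explanations point to a shortage of domains (Wang, Wu and Zhang 2024) or to defects of particular objectives (Rosenfeld et al. 2021). Neither covers an arbitrary learner on domains that already determine the invariant predictor. Gu et al. (2025) showed that finding this predictor is NP-hard in general, and asked which conditions permit efficient estimation. Zheng and Teng (2026) argued that a large shift among the training domains is the decisive factor, and supported this with experiments. Their work leaves open which shift matters and how much of it is needed.

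We answer both questions for linear models. Our contributions are as follows.

- **The exact benefit of shift for ERM.** We compute the worst-case error of ERM for every spurious shift $\alpha$ and condition number $L$. It equals the noise variance until $\alpha=(L-1)/(2\sqrt L)$, and then decreases without reaching zero (Theorem 1).
- **Efficient recovery above a threshold.** When $\alpha$ exceeds the covariate shift $\rho$, a simple modification of ERM recovers the invariant predictor. No model of the interventions is needed (Theorems 2 and 3).
- **Optimality of ERM below the threshold.** For any levels $\alpha<\rho$, no polynomial-time learner can always reduce the error of ERM by even one percent, unless $\mathrm{NP}=\mathrm{RP}$. On the same instances, exhaustive search succeeds with linearly many samples (Theorem 4).

Thus the best worst-case error attainable in polynomial time jumps from that of ERM to zero as $\alpha$ crosses $\rho$.

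## Analytical Findings

### Preliminaries

**Domains.** There are $E$ domains, with data $(X^e,Y^e)\in\mathbb R^p\times\mathbb R$. For a family $z=(z_e)$, write $\bar z$ for its average over the domains. For scalars or vectors, put $\operatorname{sd}(z)=(E^{-1}\sum_e\|z_e-\bar z\|^2)^{1/2}$. Define
$$\Sigma_e=\mathbb E[X^eX^{e\top}],\qquad R_e(\beta)=\mathbb E(Y^e-\beta^\top X^e)^2,\qquad g_e(\beta)=\mathbb E[X^e(Y^e-\beta^\top X^e)].$$
The population ERM solution is $\omega=\arg\min\bar R$.

**Assumption 1 (Invariant prediction).** *There is a vector $\gamma^*$ with support $S^*$ such that, in every domain,*
$$Y^e=\gamma^{*\top}X^e+\varepsilon^e,\qquad \mathbb E[\varepsilon^eX^e_{S^*}]=0,\qquad \mathbb E(\varepsilon^e)^2=\sigma^2.$$

This is the second-moment form of the assumption of Peters et al. (2016). The *spurious correlations* are $c_e=\mathbb E[X^e\varepsilon^e]$. They vanish on $S^*$, and
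$$g_e(\beta)=c_e-\Sigma_e(\beta-\gamma^*).\tag{1}$$

**Error.** We use $\operatorname{err}(\beta)=(\beta-\gamma^*)^\top\bar\Sigma(\beta-\gamma^*)$. This is the excess risk in an unseen domain where the features have the pooled second moments and the spurious correlations have disappeared.

**Measurement of shift.** The *spurious shift* and the *covariate shift* are the coefficients of variation
$$\alpha=\min_{j:\ \bar c_j\ne0}\frac{\operatorname{sd}(c_{\cdot j})}{|\bar c_j|},\qquad \rho=\max_{\|u\|=1}\frac{\operatorname{sd}(\Sigma_\cdot u)}{u^\top\bar\Sigma u}.$$
We set $\alpha=\infty$ if $\bar c=0$. Note that $\rho=0$ exactly when all $\Sigma_e$ coincide.

### Deductive Analysis

A first observation is that the Kullback–Leibler divergence between domains cannot by itself be the right measure. Appending independent, centered features with domain-dependent variances makes it arbitrarily large and leaves the ERM predictor unchanged. The following example suggests what to measure.

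**Example 1.** Take two centered Gaussian domains $e=\pm$, with $0<\rho<1$, a large enough $\sigma^2$, and
$$\gamma^*=0,\qquad \Sigma_\pm=\operatorname{diag}(1\pm\rho,\ 1\mp\rho),\qquad c_\pm=(1\pm\alpha,\ 1\mp\alpha).$$
The two shifts are $\alpha$ and $\rho$. The regression coefficients in the two domains are
$$\left(\frac{1\pm\alpha}{1\pm\rho},\ \frac{1\mp\alpha}{1\mp\rho}\right).$$
At $\alpha=\rho$ both equal $(1,1)$, so the two spurious features appear invariant.

This gives a second observation: covariate shift can conceal spurious shift of the same size. The next section shows that any larger spurious shift can be exploited efficiently.

## Theoretical Findings

All proofs are in the Appendix.

**Assumption 2 (Conditioning).** *$I\preceq\Sigma_e\preceq LI$ for every $e$.*

**Remarks.** (a) The lower bound is a normalization. (b) The assumption implies $\rho\le\rho_L:=(L-1)/(2\sqrt L)$, by Lemma 1.

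A computational lower bound is informative only when the data determine $\gamma^*$. For $S\subseteq[p]$, let $r(S)$ and $r_e(S)$ be the minima of $\bar R$ and $R_e$ over vectors supported on $S$. Put
$$\Delta(S)=r(S)-\frac1E\sum_er_e(S),\qquad b(S)=\sigma^2-r(S\cup S^*).$$
Here $\Delta(S)$ measures how much the regression on $S$ varies across domains, and $b(S)$ is the training risk saved by adding $S$ to the invariant features.

**Assumption 3 (Margin $\kappa>0$).** *$\Delta(S)\ge\kappa\,b(S)$ for every $S\subseteq[p]$.*

**Remarks.** (a) This is the linear form of the quantitative identification condition of Gu et al. (2024); see also Fan et al. (2024). (b) Theorems 1–3 do not need it. Imposing it makes Theorem 4 stronger.

**Proposition 1.** *Let Assumptions 1–3 hold.*

1. *For centered Gaussian domains and any $\delta>0$, exhaustive search attains $\operatorname{err}\le\delta\sigma^2$ with probability $0.99$ from $C(p+\log E)$ samples per domain. The constant $C$ depends only on $\delta$, $\kappa$ and an upper bound on $\bar R(0)/\sigma^2$.*
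2. *If $1+\kappa>(L+1)^2/4$, then $\alpha>\rho_L$.*

We first determine what shift does for ERM.

**Theorem 1 (Exact error of ERM).** *Under Assumptions 1 and 2,*
$$\frac{\operatorname{err}(\omega)}{\sigma^2}\le\begin{cases}1,&\alpha\le\rho_L,\\[4pt] \dfrac{4L}{\big((L+1)\sqrt{1+\alpha^2}-(L-1)\alpha\big)^2},&\alpha\ge\rho_L.\end{cases}$$
*For every $L\ge1$ and $0\le\alpha<\infty$, equality is attained by two Gaussian domains.*

**Remarks.** (a) The bound is $1/(1+\alpha^2)$ for $L=1$, and is asymptotic to $L/\alpha^2$ for large $\alpha$. This proves a linear form of the thesis that ERM approaches invariant prediction as the shift grows. (b) No finite shift guarantees that ERM is exact.

To remove the remaining error, we take a gradient step on the pooled risk and shrink each coordinate according to how much the domains disagree about its gradient. With $\operatorname{soft}(x,\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$, define
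$$F_j(\beta)=\operatorname{soft}\Big(\beta_j+\eta\,\bar g_j(\beta),\ \frac{\eta}{\alpha_0}\operatorname{sd}\big(g_{\cdot j}(\beta)\big)\Big).\tag{2}$$

**Theorem 2 (Recovery above the threshold).** *Let Assumptions 1 and 2 hold, and let $\rho\le\rho_0<\alpha_0\le\alpha$. Put*
$$\chi=1-\rho_0/\alpha_0,\qquad \eta=\chi/L,\qquad q=1-\chi^2/(2L).$$
*From any starting point, the iterates $\beta^{t+1}=F(\beta^t)$ satisfy*
$$\|\beta^t-\gamma^*\|\le q^t\|\beta^0-\gamma^*\|.$$
*Without the condition $\alpha_0\le\alpha$, the bound holds with the extra term $2\|v\|/\chi$, where $v_j=(|\bar c_j|-\operatorname{sd}(c_{\cdot j})/\alpha_0)_+$.*

**Remarks.** (a) Each step costs one gradient per domain. The number of spurious features is unrestricted, even for $E=2$. (b) A feature that shifts too little contributes only its shortfall $v_j$. (c) By Proposition 1, a margin $\kappa>(L+1)^2/4-1$ alone makes the problem tractable.

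**Theorem 3 (Finite samples).** *Let Assumptions 1 and 2 hold with $\rho\le\rho_0<\alpha_0\le\alpha$. Suppose that $|S^*|\le s$ with $s\ge1$, that $\|\gamma^*\|\le D_0$, and that the sub-Gaussian norms satisfy $\|u^\top X^e\|_{\psi_2}\le K\|u\|$ and $\|\varepsilon^e\|_{\psi_2}\le K\sigma$. Put $\Lambda=\log(2pET/\delta)$.*

*There are a constant $C=C(K,L,\alpha_0,\rho_0)$ and an empirical version of (2), tuned with these parameters, with the following property. After $T$ steps, each using $n\ge Cs\Lambda$ fresh samples per domain,*
$$\|\beta^T-\gamma^*\|\le\Big(\frac{1+q}2\Big)^TD_0+C\sigma\sqrt{\frac{s\Lambda}{n}}$$
*with probability at least $1-\delta$.*

**Remarks.** (a) Logarithmically many steps suffice. For fixed $E$, this is the rate of ordinary sparse regression up to logarithmic factors. (b) Only the invariant features count toward $s$.

Below the threshold, ERM cannot be improved efficiently.

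**Theorem 4 (Optimality of ERM below the threshold).** *Fix $L>1$, $0\le\alpha_0<\rho_L$ and $\delta\in(0,1)$. There are $\kappa>0$ and a family of instances, each with two centered Gaussian domains and rational covariances, such that:*

1. *Assumptions 1–3 hold, $\alpha>\alpha_0$, and $\bar R(0)\le\sigma^2/\kappa$;*
2. *$\gamma^*$ is the only vector satisfying Assumption 1, for any noise variance;*
3. *$\operatorname{err}(\omega)\ge(1-\delta)\sigma^2$.*

*Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given the exact covariance matrices of $(X^e,Y^e)$, returns on every such instance, with probability at least $1/2$, a vector $\beta$ with*
$$\operatorname{err}(\beta)\le(1-\delta)\operatorname{err}(\omega).$$

**Remarks.** (a) The learner knows both distributions, so more data cannot help. (b) The margin does not depend on $p$. By Proposition 1, exhaustive search achieves any fixed fraction of the error of ERM from $O(p)$ samples. (c) Since the domains are Gaussian, $\varepsilon^e$ is independent of $X^e_{S^*}$ and has the same law in both. The full assumption of Peters et al. (2016) therefore holds.

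**Limitations of Theorems.** (a) The model is linear, and invariance concerns a subset of the given features. (b) Hardness is a worst-case statement. Individual instances with $\alpha<\rho$ can be easy. (c) The value of $\rho$ depends on the relative scaling of the features. (d) We do not treat the boundary $\alpha=\rho$.

**Corollary 1 (Sharp threshold).** *Fix $\alpha_0\ge0$, $\rho_0>0$ and $L$ with $\rho_L\ge\rho_0$. Consider the instances satisfying Assumptions 1 and 2 that have a unique $\gamma^*$, $\alpha\ge\alpha_0$ and $\rho\le\rho_0$.*

1. *If $\alpha_0>\rho_0$, then $O(\log(2/\delta))$ steps of (2), started at $\omega$, give $\operatorname{err}\le\delta\operatorname{err}(\omega)$ for any $\delta\in(0,1)$.*
2. *If $\alpha_0<\rho_0$, then ERM guarantees $\operatorname{err}\le\sigma^2$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner guarantees $\operatorname{err}\le(1-\delta)\sigma^2$ for any fixed $\delta>0$.*

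## Validation on a Model of CMNIST

We evaluate the two shifts in closed form for the usual two-bit model of CMNIST. The shape $X_1$ is a uniform sign. The label $Y$ is $X_1$ flipped with probability $1/4$, and the color $X_2$ is $Y$ flipped with probability $e$.

Put $a_e=1-2e$. Then $\gamma^*=(1/2,0)$, $\sigma^2=3/4$, $c_e=(0,3a_e/4)$ and $\mathbb E[X_1X_2]=a_e/2$. For $\bar a>0$,
$$\alpha=\frac{\operatorname{sd}(a)}{\bar a},\qquad \rho=\frac{\operatorname{sd}(a)}{2-\bar a},\qquad \frac{\operatorname{err}(\omega)}{\sigma^2}=\frac{3\bar a^2}{4-\bar a^2}.$$
The two training sets of Zheng and Teng (2026) give the following values.

| Training domains | $\alpha$ | $\rho$ | $\operatorname{err}(\omega)/\sigma^2$ |
|---|---|---|---|
| $C1=\{0.1,0.5\}$ | $1$ | $1/4$ | $0.125$ |
| $C2=\{0.1,0.2\}$ | $1/7$ | $1/13$ | $0.419$ |

After rescaling, both have $L=7/3$ and $\rho_L\approx0.44$. Only $C1$, on which they observed better generalization by ERM, has $\alpha>\rho_L$. Both have $\alpha>\rho$, so in this model iteration (2) recovers the shape-only predictor from either set.

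## Related Works

**Learning Methods.** The estimators of Peters et al. (2016), Fan et al. (2024) and Gu et al. (2024) allow general interventions but search, explicitly or implicitly, over feature subsets. Recent work reformulates this search through mixed-integer programs (Zhang et al. 2026) or exact penalties (Feng et al. 2026). Efficient recovery was known under additive interventions (Rothenhäusler et al. 2019; Wang et al. 2024), and under a condition involving small invariant sets (Gu et al. 2025). Theorem 2 assumes neither structure.

Iteration (2) combines two earlier ideas. One is to suppress coordinates whose gradients disagree across domains (Parascandolo et al. 2021; Shahtalebi et al. 2021). The other is an $\ell_1$ penalty weighted by variation across domains (Gu et al. 2025), although we recompute the weights at each iterate. Our contraction argument resembles those used for absolute value equations (Mangasarian and Meyer 2006). Xu et al. (2024) prove a different benefit of heterogeneity, for stochastic gradient descent in matrix sensing.

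**Theoretical Bounds.** The bounds of Zheng and Teng (2026) apply Fano's inequality, which bounds the expected error from below, at a step that needs an upper bound. We take their question as our starting point but do not use those bounds.

The closest hardness result is that of Gu et al. (2025). They prove NP-hardness under identifiability and deduce that efficient estimators can converge arbitrarily slowly. Zhou et al. (2026) derive a computational gap from a sparse-recovery hypothesis. Theorem 4 identifies the optimal polynomial-time error as that of ERM, and holds up to the point where an efficient algorithm takes over.

Our reduction uses the stable formulas of Friggstad et al. (2019) and Paradise (2020). Its decoding step is in the spirit of witness approximation (Feige et al. 2000) and direct-product decoding (Impagliazzo et al. 2010). Lemma 1 and Theorem 1 are related to the classical Kantorovich and Wielandt inequalities.

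## Conclusion

In the linear model, shift in the spurious correlations helps invariant learning, and shift in the covariances can conceal it. When the first exceeds the second, the invariant predictor can be learned efficiently at nearly the rate of sparse regression. When it is smaller, ERM is worst-case optimal among efficient learners, even if the data determine the invariant predictor. Whether a similar threshold holds for learned representations remains open.

## Appendix

### Lemmas

**Lemma 1.** *Assumption 2 implies $\rho\le\rho_L$.*

**Lemma 2 (Stable formulas; Paradise 2020, with Valiant and Vazirani 1986).** *There are constants $Q\ge3$ and $s_0\in(0,1)$ such that every language in NP has a randomized polynomial-time reduction to CNF formulas with the following properties.*

- *Each clause has $Q$ literals, possibly repeated, and each variable occurs in at most $Q$ clauses.*
- *On a no-instance, every assignment violates at least an $s_0$ fraction of the clauses.*
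- *On a yes-instance, with at least inverse-polynomial probability, the formula is* stable*: it has a unique satisfying assignment $x^*\in\{0,1\}^N$, and every $x$ violates at least an $s_0\operatorname{dist}(x,x^*)/N$ fraction of the clauses.*

Here $\operatorname{dist}$ is Hamming distance. This is Hypothesis 1 of Friggstad et al. (2019), which Paradise proved. We have merged constants and padded clauses by repeating literals.

**Lemma 3 (Rounding).** *Let $x^*\in\{0,1\}^N$ and $\Omega=[N]\times\{0,1\}$. Let $t\in\mathbb R^\Omega$ equal $N^{-1/2}$ at the points $(i,x_i^*)$ and zero elsewhere. Fix $k$ and $\zeta\in(0,1)$. From $u\in\mathbb Q^{\Omega^k}$ alone, one can compute in polynomial time a list of assignments such that, if*
$$\langle u,t^{\otimes k}\rangle>(1-\zeta/2)^{k/2}\|u\|,$$
*then some listed $x$ has $\operatorname{dist}(x,x^*)<\zeta N$.*

### Proofs

**Proof of Proposition 1.** For part 1, let $\beta$ be supported on $S$, and let $\beta'$ minimize $\bar R$ on $S\cup S^*$. In the norm induced by $\bar\Sigma$, Pythagoras' theorem gives
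$$\|\gamma^*-\beta'\|_{\bar\Sigma}^2=b(S),\qquad \|\beta-\beta'\|_{\bar\Sigma}^2=\bar R(\beta)-\sigma^2+b(S).$$
Put $J(\beta,S)=\bar R(\beta)+2\Delta(S)/\kappa$. Assumption 3 then gives $\operatorname{err}(\beta)\le2(J(\beta,S)-\sigma^2)$, while $J(\gamma^*,S^*)=\sigma^2$.

Fix $\iota\in(0,1/2)$. With $O((p+\log E)/\iota^2)$ samples per domain, all risks $R_e(\beta)$ are simultaneously estimated within factors $1\pm\iota$, with probability $0.99$ (Vershynin 2018, Theorem 4.6.1). Every $\Delta(S)$ is then estimated within $2\iota\bar R(0)$. Hence a minimizer of the empirical $J$ satisfies
$$(1-\iota)J\le(1+\iota)\sigma^2+8\iota\bar R(0)/\kappa.$$
A small enough $\iota$ proves part 1.

For part 2, take $S=S^*\cup\{j\}$ with $\bar c_j\ne0$. Then
$$\sigma^2-r_e(S)=c_{ej}^2\big[(\Sigma_{e,SS})^{-1}\big]_{jj}\le c_{ej}^2,$$
and similarly $b(S)\ge\bar c_j^2/L$. Therefore
$$(1+\kappa)\bar c_j^2/L\le b(S)+\Delta(S)\le\bar c_j^2+\operatorname{sd}(c_{\cdot j})^2.$$
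So $1+\alpha^2\ge(1+\kappa)/L>(L+1)^2/(4L)=1+\rho_L^2$. ∎

**Proof of Theorem 1.** Write $\alpha=\sinh\varphi$ and $\ell=\frac12\log L$, so that $\rho_L=\sinh\ell$. The claimed bound is $1/\cosh^2((\varphi-\ell)_+)$.

Give $(\mathbb R^p)^E$ the inner product $\langle v,v'\rangle=E^{-1}\sum_ev_e^\top v'_e$, and let $\mathcal M$ act as $\Sigma_e$ on component $e$. By Cauchy–Schwarz,
$$\langle v,c\rangle^2\le\sigma^2\langle v,\mathcal Mv\rangle\quad\text{for all }v.\tag{3}$$
By (1), $u=\omega-\gamma^*$ equals $\bar\Sigma^{-1}\bar c$, so $\operatorname{err}(\omega)=u^\top\bar c$. Taking $v_e=u$ in (3) gives $\operatorname{err}(\omega)\le\sigma^2$.

Now suppose $\varphi>\ell$ and $\bar c\ne0$. Normalize the orthogonal families $(u)_e$ and $(c_e-\bar c)_e$ to unit vectors $v^1,v^2$, and put $\xi_i=\langle v^i,c\rangle$. Then
$$\xi_2=\operatorname{sd}(c)\ge\alpha\|\bar c\|\ge\alpha\xi_1>0.$$
The matrix $G_{ij}=\langle v^i,\mathcal Mv^j\rangle$ has spectrum in $[1,L]$, and $\xi_1^2/G_{11}=\operatorname{err}(\omega)$. Optimizing (3) over the span of $v^1,v^2$ gives
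$$\sigma^2\ge\xi^\top G^{-1}\xi=\operatorname{err}(\omega)\left(1+\frac{(G_{11}\xi_2/\xi_1-G_{12})^2}{\det G}\right).\tag{4}$$
For some $0\le\ell'\le\ell$ and $x^2+y^2=\sinh^2\ell'$, we can write
$$G=\sqrt{\det G}\begin{pmatrix}\cosh\ell'+x&y\\y&\cosh\ell'-x\end{pmatrix}.$$
By Cauchy–Schwarz, $x\sinh\varphi-y\ge-\sinh\ell'\cosh\varphi$. Hence
$$\frac{G_{11}\xi_2/\xi_1-G_{12}}{\sqrt{\det G}}\ge(\cosh\ell'+x)\sinh\varphi-y\ge\sinh(\varphi-\ell')\ge\sinh(\varphi-\ell).$$
Substitution in (4) proves the bound.

For equality when $\varphi\ge\ell$, take $p=2$, $\gamma^*=0$ and $c_\pm=(1\pm\alpha,1\mp\alpha)$. In the basis $(1,1)/\sqrt2,\ (1,-1)/\sqrt2$, let
$$\Sigma_\pm=\sqrt L\begin{pmatrix}\cosh\ell+x&\pm y\\\pm y&\cosh\ell-x\end{pmatrix},\qquad x=-\sinh\ell\tanh\varphi,\quad y=\frac{\sinh\ell}{\cosh\varphi}.$$
These matrices have eigenvalues $1$ and $L$. Let $X^\pm\sim\mathcal N(0,\Sigma_\pm)$ and $\varepsilon^\pm=c_\pm^\top\Sigma_\pm^{-1}X^\pm$. In this basis $c_\pm=\sqrt2(1,\pm\alpha)$, so the identity in (4) shows that both noise variances equal $\operatorname{err}(\omega)\cosh^2(\varphi-\ell)$. When $\varphi<\ell$, use the same example with $L$ replaced by $\exp(2\varphi)$. ∎

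**Proof of Theorem 2.** For $j\in S^*$, all $g_{ej}(\gamma^*)$ vanish, so $F_j(\gamma^*)=\gamma_j^*$. For $j\notin S^*$, we have $|F_j(\gamma^*)|=\eta v_j$. Thus $\|F(\gamma^*)-\gamma^*\|=\eta\|v\|$, and $v=0$ if $\alpha_0\le\alpha$.

The function $\operatorname{soft}$ is 1-Lipschitz in each argument, and $\operatorname{sd}$ is a seminorm. With $u=\beta-\gamma^*$, equation (1) therefore gives
$$\|F(\beta)-F(\gamma^*)\|\le\|(I-\eta\bar\Sigma)u\|+\frac\eta{\alpha_0}\operatorname{sd}(\Sigma_\cdot u).$$
For $u\ne0$, put $m=u^\top\bar\Sigma u/\|u\|^2\ge1$. Since $\bar\Sigma^2\preceq L\bar\Sigma$, the first term is at most
$$\sqrt{1-2\eta m+\eta^2Lm}\,\|u\|\le\big(1-\eta m(1-\chi/2)\big)\|u\|.$$
By the definition of $\rho$, the second term is at most $\eta m(1-\chi)\|u\|$. Their sum is at most $(1-\eta m\chi/2)\|u\|\le q\|u\|$. Hence
$$\|F(\beta)-\gamma^*\|\le q\|\beta-\gamma^*\|+\eta\|v\|.$$
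Iterate this inequality and use $\eta/(1-q)=2/\chi$. ∎

**Proof of Theorem 3.** Let $\hat F$ be (2) computed on the current batch. The variable $X_j^e(Y^e-\beta^\top X^e)$ has sub-exponential norm at most $K^2(\sigma+\|\beta-\gamma^*\|)$. Apply Bernstein's inequality conditionally on the earlier batches (Vershynin 2018, Theorem 2.8.1), and take a union bound. With probability at least $1-\delta$, for all $e,j,t$,
$$|\hat g_{ej}(\beta^t)-g_{ej}(\beta^t)|\le C_0K^2\sqrt{\Lambda/n}\,\big(\sigma+\|\beta^t-\gamma^*\|\big),$$
where $C_0$ is an absolute constant.

Put $\nu=\eta(1+1/\alpha_0)C_0K^2\sqrt{\Lambda/n}$. The algorithm starts at $\beta^0=0$ and sets
$$\lambda_t=\nu(\sigma+D_t),\qquad \beta_j^{t+1}=\operatorname{soft}(\hat F_j(\beta^t),\lambda_t),\qquad D_{t+1}=qD_t+2\sqrt s\,\lambda_t.$$
Suppose $\|\beta^t-\gamma^*\|\le D_t$. On the event above, $|\hat F_j(\beta^t)-F_j(\beta^t)|\le\lambda_t$ for all $j$. Consequently,
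$$|\beta_j^{t+1}-\gamma_j^*|\le|F_j(\beta^t)-\gamma_j^*|+2\lambda_t\mathbf 1\{j\in S^*\}.$$
Theorem 2 now gives $\|\beta^{t+1}-\gamma^*\|\le D_{t+1}$.

For large enough $C$, the sample size ensures $2\sqrt s\,\nu\le(1-q)/2$. Then $D_{t+1}\le\frac{1+q}2D_t+2\sqrt s\,\nu\sigma$, and summing the geometric series completes the proof. ∎

**Proof of Theorem 4.** We encode a satisfying assignment in the set of spurious features. The encoding contains a tensor power of the assignment, so that any improvement over ERM can be decoded. Throughout, $\lesssim$ hides constants depending only on $L,\alpha_0,\delta$.

*Step 1: a weighted set system.* Take a formula from Lemma 2, with $N$ variables and $M\le QN$ clauses. If it is stable, every variable occurs in a clause, so $N\le QM$.

Put $\zeta=s_0/Q^2$ and fix an even $k\ge4$ with $(1-\zeta/2)^{k/2}<\delta$. Choose the square $w_0$ of a rational number with $\delta/4\le(N+M)w_0\le\delta$.

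A *block* has a tuple of variables, called its scope, together with a set of labels and a weight.

- Each clause gives a block of weight $w_0$. Its scope lists the variables in its $Q$ positions. Its labels are the $2^Q-1$ bit strings that make at least one position true.
- Each tuple in $[N]^k$ gives a block of weight $N^{-k}$, with that scope and all $2^k$ bit strings as labels.

The node set $V$ has three kinds of nodes.

- There is a *literal* $(i,z)$ of weight $w_0$ for each variable $i$ and bit $z$.
- There is a *label* node for each label of each block.
- Each block has *checks*. A check is a node $C$ with an associated set of members, also written $C$. One check consists of all labels of the block. For each position $r$ of the scope $(i_1,i_2,\dots)$ and each bit $z$, another check consists of the labels $y$ with $y_r=z$ and the literal $(i_r,1-z)$.

Labels and checks carry the weight of their block. Every check contains at least two labels.

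Write $w_v$ for the weight of node $v$, $w(U)$ for the total weight of $U\subseteq V$, and $o_v=\sqrt{w_v}\in\mathbb Q$. Let $o_U$ be the vector $o$ with its entries outside $U$ set to zero. Let $\mathcal C$ be the set of checks. Define a symmetric matrix by $A_{Cv}=A_{vC}=o_C/o_v$ for $v\in C$, with all other entries zero.

The blocks containing a given variable have total weight at most $Q^2w_0+k/N$, counting multiplicity. Choose a constant $K_0\ge1$ such that this is at most $K_0w_0$, every check has at most $K_0$ members, and every label lies in at most $K_0$ checks. Then $Ao\le K_0o$ entrywise, so Schur's test gives $\|A\|\le K_0$. Also $w(V)\lesssim1$.

For $U\subseteq V$, define $f(U)=Ao_U-o_{\mathcal C}$ and $\Phi(U)=\sum_{v\notin U}f_v(U)^2$. Explicitly,
$$f_C(U)=o_C(|C\cap U|-1),\qquad f_v(U)=\frac1{o_v}\sum_{C\in U\cap\mathcal C:\ v\in C}w_C\quad(v\notin\mathcal C).\tag{5}$$

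For a stable formula, let $U^*$ consist of the literals $(i,x_i^*)$ and, in each block, the label given by $x^*$. This set contains no check and has exactly one member of every check. Hence
$$f(U^*)=0,\qquad w(U^*)=1+(N+M)w_0\in[1,1+\delta].$$

*Step 2: stability of the set system.* We claim that, for a stable formula and every $U\subseteq V$,
$$w(U^*\setminus U)\lesssim\Phi(U).\tag{6}$$
Call a block *bad* in either of two cases:

- one of its labels or checks $v\notin U$ has $f_v(U)\ne0$;
- it is a clause block with a check in $U$ that contains a literal outside $U$.

In the first case, (5) shows that $f_v(U)^2$ is at least the weight of the block. In the second case, a literal responsible for $n$ blocks has $f_v(U)^2\ge n^2w_0\ge nw_0$. So the bad blocks have total weight at most $\Phi(U)$.

A block that is not bad is of one of the following two types.

*Void: all its labels lie in $U$.* Each of its checks then has at least two members in $U$, and so must itself lie in $U$. If it is a clause block, both literals of each of its variables lie in $U$ as well.

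*Decided: some label lies outside $U$.* By (5), every check containing such a label lies outside $U$, and therefore has exactly one member in $U$. Applied to the check of all labels, this shows that exactly one label $y$ lies in $U$. Every check of the block contains another label, so every check lies outside $U$ and has exactly one member in $U$. It follows that $(i_r,y_r)\in U$ and $(i_r,1-y_r)\notin U$ at every position $r$.

Define $x_i=z$ if $(i,z)$ is the only literal of $i$ in $U$, and $x_i=x_i^*$ otherwise. Then $x$ agrees with $x^*$ on void clause blocks, and with the selected label on decided blocks. It can therefore violate only bad clauses. Stability and $N\le QM$ give
$$w_0\operatorname{dist}(x,x^*)\le Q\,\Phi(U)/s_0.$$

If the literal $(i,x_i^*)$ lies outside $U$, then $i$ occurs in a bad clause or $x_i\ne x_i^*$. If the label given by $x^*$ in a block lies outside $U$, then the block is bad or its scope contains a variable with $x_i\ne x_i^*$. Thus
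$$w(U^*\setminus U)\le(Q+1)\Phi(U)+(1+K_0)w_0\operatorname{dist}(x,x^*),$$
which proves (6).

*Step 3: the two domains.* Choose rationals $0<m<a$ and $d>\alpha_0m$ such that
$$G_\pm=\begin{pmatrix}a\pm d&m-a\\m-a&a\mp d\end{pmatrix}$$
have spectrum in the open interval $(1,L)$. This is where $\alpha_0<\rho_L$ is used. At
$$a=\frac{L+1}2,\qquad m=\frac{2L}{L+1},\qquad d=m\rho_L,$$
the eigenvalues $a\pm\sqrt{(a-m)^2+d^2}$ are exactly $1$ and $L$. It suffices to decrease $d$ slightly and pass to nearby rationals. With $\mathbf 1=(1,1)^\top$, we have $G_\pm\mathbf 1=(m\pm d,m\mp d)^\top$ and $m>1$.

Give each node two features, so that $p=2|V|$. For a small rational constant $\mu>0$, put
$$\Sigma_\pm=I\otimes G_\pm\pm\mu A\otimes I_2,\qquad \omega=o\otimes\mathbf 1,\qquad h=-o_{\mathcal C}\otimes\mathbf 1,\qquad \tau=2\mu^2\|h\|^2.$$
Choose $\mu$ so that Assumption 2 holds, $\tau\le2\delta$, and
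$$2\mu K_0\le d(1-m/a).\tag{7}$$

Let $Y^\pm=\omega^\top X^\pm+Z^\pm$, where $(X^\pm,Z^\pm)$ is centered Gaussian with
$$\operatorname{Cov}(X^\pm)=\Sigma_\pm,\qquad \operatorname{Var}(Z^\pm)=\tau,\qquad \mathbb E[X^\pm Z^\pm]=\pm\mu h.$$
These laws exist because $\mu^2h^\top\Sigma_\pm^{-1}h<\tau$. Their covariances are rational and computable from the formula in polynomial time. For every $\xi$,
$$g_\pm(\omega-\xi)=\pm\mu h+\Sigma_\pm\xi,\qquad R_\pm(\omega-\xi)=\tau\pm2\mu h^\top\xi+\xi^\top\Sigma_\pm\xi.$$
In particular, $\omega$ is the ERM solution. For $\beta_U=\omega-o_U\otimes\mathbf 1$, these identities become
$$g_\pm(\beta_U)=o_U\otimes(m\pm d,m\mp d)^\top\pm\mu f(U)\otimes\mathbf 1,\tag{8}$$
$$R_\pm(\beta_U)=\tau+2m\,w(U)\pm4\mu\sum_{C\in U\cap\mathcal C}w_C(|C\cap U|-1).\tag{9}$$

Our family consists of the instances built from stable formulas. For these, set $\gamma^*=\beta_{U^*}$. By (8), $c_\pm$ vanishes on the support of $\gamma^*$, and $\alpha=d/m>\alpha_0$. By (9), both noise variances equal $\sigma^2=\tau+2m\,w(U^*)\ge2$. So Assumption 1 holds, and
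$$\operatorname{err}(\omega)=2m\,w(U^*)=\sigma^2-\tau\ge(1-\delta)\sigma^2.$$
Moreover, $\bar R(0)=\tau+2m\,w(V)\lesssim\sigma^2$.

*Step 4: the margin.* Fix $S\subseteq[p]$. Let $U$ be the set of nodes with no feature in $S$, and let $W$ be the set with exactly one. Write the pooled minimizer on $S$ as $\omega-\xi$.

Since $\bar\Sigma=I\otimes\bar G$, the vector $\xi$ can be computed node by node. It equals $o_v$ on every omitted feature of node $v$. It equals $(1-m/a)o_v$ on the retained feature of $v\in W$, and zero elsewhere. In particular, $0\le\xi\le\omega$ entrywise.

The pooled gradient vanishes on $S$, so there $g_\pm(\omega-\xi)=\pm g^\circ$, where
$$g^\circ=d\,\big(I\otimes\operatorname{diag}(1,-1)\big)\xi+\mu\big((A\otimes I_2)\xi+h\big).$$
Consequently,
$$\Delta(S)=\frac12\sum_\pm g_S^{\circ\top}(\Sigma_{\pm,SS})^{-1}g_S^\circ\ge\|g_S^\circ\|^2/L.$$

At node $v$, the entries of $(A\otimes I_2)\xi+h$ are at most $K_0o_v$ in absolute value. By (7), the retained feature $j$ of each $v\in W$ has $|g_j^\circ|\ge\mu K_0o_v$. Hence $w(W)\lesssim\Delta(S)$.

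Put $\xi'=\xi-o_U\otimes\mathbf 1$, so that $\|\xi'\|^2\le2w(W)$. At a node $v\notin U\cup W$, both features lie in $S$ and
$$g_v^\circ=\mu f_v(U)\mathbf 1+\mu\big((A\otimes I_2)\xi'\big)_v.$$
At $v\in W$, we have $|f_v(U)|\le K_0o_v$. Together with $\|A\|\le K_0$, these facts give $\Phi(U)\lesssim\Delta(S)$.

Finally, $S\cup S^*$ omits both features of every node in $U^*\cap U$. Thus $r(S\cup S^*)\ge\tau+2m\,w(U^*\cap U)$, and (6) yields
$$b(S)\le2m\,w(U^*\setminus U)\lesssim\Phi(U)\lesssim\Delta(S).$$
A small enough constant $\kappa$ now gives part 1.

*Step 5: uniqueness.* Suppose $\gamma'$ satisfies Assumption 1 and has support $S$. Then it is the pooled minimizer on $S$, and $\Delta(S)=0$. Step 4 gives $W=\varnothing$, $\gamma'=\beta_U$ and $\Phi(U)=0$. By Step 2, $U^*\subseteq U$ and no block is bad.

Checks of decided blocks lie outside $U$. Checks of void blocks lie in $U$ and contribute strictly positive terms to the sum in (9). Since $R_+(\gamma')=R_-(\gamma')$, no block is void. Thus $U$ contains one label per block, one literal per variable and no check. Hence $U=U^*$ and $\gamma'=\gamma^*$.

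*Step 6: decoding an improvement over ERM.* Suppose $\operatorname{err}(\beta)\le(1-\delta)\operatorname{err}(\omega)$. Put $u_v=o_v-(\beta_{v,1}+\beta_{v,2})/2$. Since $\bar G$ is positive definite and $\bar G\mathbf 1=m\mathbf 1$,
$$2m\|u-o_{U^*}\|^2\le\operatorname{err}(\beta)\le2m(1-\delta)(1+\delta).$$
Restrict $u$ to the labels of the tuple blocks, which are indexed by $\Omega^k$. On these nodes, $o_{U^*}$ is the unit vector $t^{\otimes k}$ of Lemma 3. Therefore $\|u-t^{\otimes k}\|^2\le1-\delta^2$. This implies $u\ne0$ and
$$\langle u,t^{\otimes k}\rangle\ge\tfrac12(\|u\|^2+\delta^2)\ge\delta\|u\|.$$
By the choice of $k$, the list in Lemma 3 contains an assignment at distance less than $\zeta N$ from $x^*$. It violates fewer than $Q\zeta N\le s_0M$ clauses.

Now suppose that the learner described in the theorem exists. Given an input to an NP language, apply Lemma 2 and build the two domains. Run the learner for its polynomial time bound and compute the list from its output. Accept if some listed assignment violates fewer than $s_0M$ clauses.

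A no-instance is never accepted. A yes-instance is accepted with at least inverse-polynomial probability. Repetition gives $\mathrm{NP}=\mathrm{RP}$. ∎

**Proof of Corollary 1.** Starting from $\omega$, Theorem 2 gives $\operatorname{err}(\beta^t)\le Lq^{2t}\operatorname{err}(\omega)$, which proves part 1.

In part 2, the guarantee for ERM is Theorem 1. Choose $L'\le L$ with $\rho_{L'}=\rho_0$, and apply Theorem 4 with $L'$ and $\delta/2$. By Lemma 1, its instances have $\rho\le\rho_0$. On them,
$$(1-\delta)\sigma^2\le(1-\delta/2)^2\sigma^2\le(1-\delta/2)\operatorname{err}(\omega),$$
so a learner with the stated guarantee would imply $\mathrm{NP}=\mathrm{RP}$. ∎

**Proof of Lemma 1.** Let $\|u\|=1$ and $m=u^\top\bar\Sigma u$. We have $\Sigma_e^2\preceq(L+1)\Sigma_e-LI$ and $\|\bar\Sigma u\|\ge m$. Hence
$$\operatorname{sd}(\Sigma_\cdot u)^2\le(L+1)m-L-m^2=\rho_L^2m^2-\Big(\frac{(L+1)m}{2\sqrt L}-\sqrt L\Big)^2\le\rho_L^2m^2.\qquad∎$$

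**Proof of Lemma 3.** For a string $\pi$ over $\Omega$ of length at most $k$, let $n(\pi)$ be the Euclidean norm of the entries of $u$ whose index begins with $\pi$. For each $\pi$ of length less than $k$, list an assignment $x^\pi$ with
$$x_i^\pi\in\arg\max_{z\in\{0,1\}}n\big(\pi,(i,z)\big).$$

Suppose that every listed assignment differs from $x^*$ in at least $\zeta N$ positions. Fix $\pi$ and put $n_i^2=\sum_zn(\pi,(i,z))^2$, so that $\sum_in_i^2=n(\pi)^2$. The quantity $n(\pi,(i,x_i^*))$ is always at most $n_i$, and is at most $n_i/\sqrt2$ when $x_i^\pi\ne x_i^*$. Cauchy–Schwarz gives
$$N^{-1/2}\sum_in\big(\pi,(i,x_i^*)\big)\le\sqrt{1-\zeta/2}\;n(\pi).$$
Applying this at each of the $k$ levels yields $\langle u,t^{\otimes k}\rangle\le(1-\zeta/2)^{k/2}\|u\|$, contrary to the hypothesis. ∎
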